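\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Forecasts and the failure of the Arrhenius Law for the shallow lake problem with a small discount rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
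\maketitle

\begin{abstract}
Koutsimpela and Loulakis derived the Arrhenius Law for the optimally controlled shallow lake when the control is adapted to the noise. We show that the law does not extend to managers who have a forecast of the noise, although an optimal control still exists and the value function has the same noiseless limit. We consider reversible lakes in which the weight of the damage is tuned so that two non-degenerate steady states are balanced. They include the standard recycling rate with loss rate $3\sqrt3/8<b\le 2/3$. When the noise vanishes first, and then the discount rate $\rho\to0$ and the forecast horizon $T\to\infty$, the Arrhenius exponent is at least $(C-o(1))\rho/(1-e^{-2\rho T})$, whatever the forecast reveals. The constant $C$ is explicit, and the exact forecast attains the bound. Without a forecast, the exponent stays bounded away from zero.
\end{abstract}

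\section{Introduction}

In the shallow lake problem, a manager decides how much phosphorus is released into a lake. If $u(t)>0$ is the load at time $t$, the amount of phosphorus in the water evolves according to
\begin{equation}\label{sde}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)dt+\sigma x(t)\,dW_t,\qquad x(0)=x .
\end{equation}
Here $b>0$ is the loss rate, which the noise perturbs, and $r$ describes recycling from the sediment. The standard choice is $r(x)=x^2/(1+x^2)$. The manager weighs the utility of loading against the damage from pollution, and maximizes
\begin{equation}\label{benefit}
\EE\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)dt ,
\end{equation}
where $\rho>0$ is the discount rate and $c>0$ is the weight of the damage.

When $\sigma=0$, the optimally controlled lake may have two stable steady states, an oligotrophic one $x_-$ and a eutrophic one $x_+$, separated by a Skiba point \cite{MXZ,W03}. The stochastic problem was studied numerically in \cite{GKW} and through its Hamilton--Jacobi--Bellman (HJB) equation in \cite{KLS}. Koutsimpela and Loulakis \cite{KL} proved that an optimal control exists and identified the time scale of the transitions between the steady states. With $\eps=\sigma^2/2$, their Arrhenius Law says that $\eps$ times the logarithm of the mean transition time converges to the barrier of the potential $F_0$ of the noiseless optimal dynamics. Thus the optimal policy depends on the noise, but the exponent can be read off from the deterministic problem.

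These results concern a manager who knows only the past of the noise. Forecasts of environmental conditions are a familiar ingredient of resource management \cite{CPS}. Control problems in which the noise is known in advance have been studied both for complete foresight \cite{DB,BM} and for a moving window \cite{BDR,BB}. That literature is concerned with values, HJB equations and explicit strategies. Recent small-noise results on controlled exit times, such as \cite{CF}, take the exit time itself as the objective. We know of no result on the metastability of a system whose optimal controller anticipates the noise.

In this paper, we examine how far the results of \cite{KL} extend to better informed managers. The existence of an optimal control and the noiseless limit of the value function extend to every information structure. The Arrhenius Law does not. We consider reversible lakes with two balanced, non-degenerate steady states, and a manager who sees at most $T\le\infty$ units of time ahead. For small $\rho$ and large $T$, we prove that the exponent is at least
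\begin{equation}\label{law}
(1-o(1))\,\frac{S^2}{4\kappa^2D},\qquad D=\int_0^Te^{-2\rho t}dt ,
\end{equation}
with explicit constants $S,\kappa>0$, and that the exact forecast attains this bound. The quantity \eqref{law} tends to zero, whereas the exponent of the uninformed manager stays bounded away from zero. So a long enough forecast makes the same lake, under the same noise, change regime exponentially sooner. This holds in both directions.

The mechanism resembles the Imry--Ma argument for random fields \cite{IM}. A small change in the loss rate affects the benefit per unit time at the two steady states with slopes that differ by $\kappa$. Moving the lake from one state to the other has a one-off cost $S$. Hence a perturbation of size $S/(\kappa D)$ that lasts for a time of order $D$ pays for the move, and its action is $S^2/(4\kappa^2D)$. It is far too weak to push the lake over the barrier. A manager who knows that it will last moves the lake deliberately.

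For a general information structure there is no finite-dimensional HJB equation and no potential, so the explicit formula for the mean transition time used in \cite{KL} is not available. Instead we prove a pathwise inequality, valid for all controls, which bounds the error in the co-state by the loss of benefit. Combined with the maximum principle, it controls the optimal drift even on events of exponentially small probability. We use several classical devices: the transformation of Doss \cite{Doss}, closure of near-optimizers under minima \cite{Top}, a calibration in the manner of Modica and Mortola \cite{MM}, and the repeated trials of Freidlin and Wentzell \cite{FW}.

\section{The general setting and the main results}

\subsection{Existence of optimal control}

Let $W$ be a Brownian motion with respect to a filtration $\{\cF_t\}$. All filtrations satisfy the usual conditions. An \emph{information structure of horizon} $T\in[0,\infty]$ is a filtration $\{\cG_t\}$ such that
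\[
\cF_t\subset\cG_t\subset\cF_{t+T}\qquad\text{for all }t\ge0 .
\]
This covers noisy forecasts and occasional warnings. We call $\cG_t=\cF_{t+T}$ the \emph{exact forecast}. The setting of \cite{KL} is $T=0$.

\begin{asm}\label{A1}
The function $r\in C^1([0,\infty))$ is non-decreasing, $r(0)=0$, and $r,r'$ are bounded.
\end{asm}

This follows from Assumption 1 of \cite{KL}. Put $h(x)=bx-r(x)$ and $w^\sigma_t=\sigma W_t-\eps t$. An admissible control is a positive, locally integrable, $\cG_t$-progressive process. Its state is defined path by path, with $w=w^\sigma$, by
\begin{equation}\label{path}
x(t)=e^{w_t}z(t),\qquad \dot z=e^{-w}\big(u-h(e^{w}z)\big),\qquad z(0)=x .
\end{equation}
When $u$ is $\cF_t$-adapted, this is the It\^o solution of \eqref{sde}. Let $V^\cG_\sigma(x)$ be the supremum of \eqref{benefit} over admissible controls, and let $V_0$ be the value function of the deterministic problem.

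\begin{thm}\label{exist}
Let Assumption \ref{A1} hold and let $x\ge0$. If $\sigma^2<\rho+2b$, then for every information structure $V^\cG_\sigma(x)$ is finite and an optimal control exists. Moreover, $V_\sigma^\cG(x)\to V_0(x)$ as $\sigma\to0$, uniformly in $\cG$.
\end{thm}

\subsection{The Arrhenius exponent in the presence of forecasts}

As in \cite{KL}, we use the variable $y=\ln x$. Define
\[
m(y)=e^{-y}h(e^y),\qquad q(y)=\frac1{m(y)},\qquad \Pi_c(y)=\ln m(y)+y-ce^{2y},
\]
and let $Q$ be a primitive of $q$. The number $\Pi_c(y)$ is the benefit per unit time of keeping the noiseless lake at $y$.

\begin{asm}\label{A2}
\begin{enumerate}[(i)]
\item The lake is reversible: $r'\le b-\beta$ for some $\beta>0$. Also, $r\in C^2$ and $r''$ is bounded.
\item For some $c_0>0$, the function $\Pi_{c_0}$ has exactly two global maximizers $y^0_-<y^0_+$. At both of them $\Pi''_{c_0}<0$, and $\kappa:=|q(y^0_+)-q(y_-^0)|>0$.
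\end{enumerate}
\end{asm}

\begin{propos}\label{hill}
Assumptions \ref{A1} and \ref{A2} hold for $r(x)=x^2/(1+x^2)$ and $3\sqrt3/8<b\le2/3$. In this case $q(y^0_+)>q(y^0_-)$.
\end{propos}

This range contains the value $b=0.65$ for which the potential is plotted in \cite{KL}.

For small $\rho$ there is a weight $c(\rho)\to c_0$ such that $\Pi_{c(\rho)}+\rho Q$ has exactly two global maximizers $y_\pm\to y_\pm^0$ (see Section \ref{steady}). We call the lake with $c=c(\rho)$ \emph{balanced}. The points $x_\pm=e^{y_\pm}$ are optimal steady states of its noiseless problem.

Let $\psi(v)=v-1-\ln v$, and let $\Gamma:\RR\to(0,\infty)$ be the increasing function with $\psi(\Gamma(\lambda))=\lambda^2$. With $\ell_0=\max\Pi_{c_0}-\Pi_{c_0}$, the costs of leaving the two steady states are
\begin{equation}\label{S}
S_\pm=\int_{y^0_-}^{y^0_+}\Big|\Gamma\big(\pm\sqrt{\ell_0(y)}\big)-1\Big|\,q(y)\,dy .
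\end{equation}

Fix $i\in\{-,+\}$ and let $j$ be the other sign. Fix a level $\hat y\in(y_-^0,y_+^0)$, which may be arbitrarily close to $y^0_j$. For each small $\sigma>0$, choose an information structure of horizon $T$ and an optimal control for the balanced lake started at $x_i$. Set $\tau=\inf\{t\ge0:\ln x(t)=\hat y\}$ and
\[
\underline\Delta=\liminf_{\sigma\to0}\eps\log\EE[\tau],\qquad
\overline\Delta=\limsup_{\sigma\to0}\eps\log\EE[\tau].
\]
Our main results follow. They hold for all such choices, with $D$ as in \eqref{law} and $1/0=\infty$.

\begin{thm}\label{lower}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $i$, $\hat y$ and $\delta\in(0,1)$. There exist $\rho_0,\Delta_0>0$ such that, for all $\rho\le\rho_0$, all $T\in[0,\infty]$ and all information structures of horizon $T$, the balanced lake satisfies
\[
\underline\Delta\ \ge\ \min\Big\{\Delta_0,\ (1-\delta)\frac{S_i^2}{4\kappa^2D}\Big\}.
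\]
\end{thm}

\begin{thm}\label{upper}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $i$, $\hat y$ and $\delta\in(0,1)$. There exists $D_0$ such that, whenever $D\ge D_0$, the balanced lake with the exact forecast satisfies
\[
\overline\Delta\ \le\ (1+\delta)\frac{S_i^2}{4\kappa^2D}.
\]
\end{thm}

Since $D\to\infty$ exactly when $\rho\to0$ and $T\to\infty$, we obtain the following.

\begin{clr}\label{cor}
Under Assumptions \ref{A1} and \ref{A2}, the balanced lake with the exact forecast satisfies
\[
\underline\Delta\sim\overline\Delta\sim\frac{S_i^2}{2\kappa^2}\,\frac{\rho}{1-e^{-2\rho T}}\qquad\text{as }\rho\to0\text{ and }T\to\infty .
\]
Without a forecast, $\underline\Delta\ge\Delta_0>0$ for all small $\rho$. Hence, for suitable $\rho>0$ and $T<\infty$, the forecast lowers the exponent by an arbitrarily large factor, and no quantity determined by the noiseless problem equals the exponent for all information structures.
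\end{clr}

\begin{rmk}
We do not prove that $\underline\Delta=\overline\Delta$ for fixed $\rho$ and $T>0$, nor that a short forecast already changes the exponent. In \cite{KL} the target is the other steady state itself. Their computation gives the same barrier for every level between that state and the Skiba point.
\end{rmk}

Section 3 collects facts about the pathwise problem and the noise. Section 4 contains the proof of Theorem \ref{exist} and a maximum principle. The pathwise estimates are in Section 5. Section 6 proves Theorems \ref{lower} and \ref{upper} and Proposition \ref{hill}.

\section{Framework}

Constants $C$ do not depend on $\rho$, $T$, $\sigma$ or the parameter $a$ introduced below. Constants $C'$ may depend on $\rho,T,a$, but not on $\sigma$. Neither depends on the noise path or on the information structure. We write $o_\sigma(1)$ for deterministic quantities that vanish as $\sigma\to0$.

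\subsection{The pathwise problem}

Let $\cW$ be the space of continuous paths with $w_0=0$ and $\|w\|=\sup_t|w_t|/(1+t)<\infty$. Put
\[
w^*_t=\sup_{s\le t}|w_s|,\qquad(\theta_tw)_s=w_{t+s}-w_t,\qquad Z(w)=\int_0^\infty e^{-\rho t/2+4w_t^*}dt\ \ge\ \frac2\rho .
\]
By Minkowski's inequality, each moment of $Z(w^\sigma)$ is bounded as $\sigma\to0$.

For $w\in\cW$ and a locally integrable $u\ge0$, equation \eqref{path} has a unique solution, which increases with the initial state. Since $-\sup r\le h(x)\le bx$,
\begin{equation}\label{crude}
e^{bt}z(t)\ \text{is non-decreasing},\qquad x(t)\le e^{2w_t^*}\Big(x+\int_0^t(u+\sup r)\,ds\Big).
\end{equation}
Let $J(x;u,w)$ be the integral in \eqref{benefit}, with $J=-\infty$ if $\int_0^\infty e^{-\rho t}x^2(t)dt=\infty$. The next lemma shows that $J$ and its expectation are well defined.

\begin{lemma}\label{basic}
We have $\int_0^\infty e^{-\rho t}\ln^+u\,dt\le\int_0^\infty e^{-\rho t}\big(\frac c2x^2(t)+C'(1+|w_t|)\big)dt$. Consequently,
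\begin{equation}\label{Jup}
J(x;u,w)+\frac c2\int_0^\infty e^{-\rho t}x^2(t)\,dt\le C'\int_0^\infty e^{-\rho t}(1+|w_t|)\,dt\le C'Z(w).
\end{equation}
If $x$ and $|\ln u|$ are bounded, then $J(x;u,w)\ge-C'Z(w)$, with $C'$ depending on the bounds.
\end{lemma}

\begin{proof}
Let $\nu=u/(e^{w}+x(\cdot))$. Then $\frac d{dt}\ln(1+z)\ge\nu-b$, so $\int_0^t\nu\le|w_t|+x(t)+bt$. Also $\ln^+u\le\nu+|w|+x(\cdot)$. Multiply by $e^{-\rho t}$, integrate by parts and use $(1+\rho)x\le\frac c2x^2+C'$. The last assertion follows from \eqref{crude}.
\end{proof}

\subsection{Balanced steady states}\label{steady}

Under Assumption \ref{A2} we have $\beta\le h'\le b$ and $\beta\le m\le b$, and $m'=h'(e^y)-m$ is bounded. For $(\rho,c)$ near $(0,c_0)$, the function $\Pi_c+\rho Q$ is at most $C-|y|/2$ and has non-degenerate local maxima $y_\pm$ near $y^0_\pm$. The difference of its values there has $c$-derivative $e^{2y_-}-e^{2y_+}\ne0$. The implicit function theorem therefore gives $c(\rho)$.

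For the balanced lake, write $\Pi=\Pi_{c(\rho)}$ and $\ell=\max(\Pi+\rho Q)-(\Pi+\rho Q)$. Then $\ell\to\ell_0$ in $C^2_{\rm loc}$ as $\rho\to0$, and
\begin{equation}\label{ell}
C\ell(y)\ge\min\big\{\dist(y,\{y_-,y_+\}),\ \dist(y,\{y_-,y_+\})^2\big\}.
\end{equation}
Since $\ell'$ is bounded near $-\infty$, it follows that $\sqrt\ell$ is Lipschitz on each half-line $(-\infty,R]$, uniformly in small $\rho$.

The function $\Gamma$ is smooth, $\Gamma(0)=1$, and $\Gamma(\lambda)\le e^{-\lambda^2}$ for $\lambda\le0$. As $\Gamma'=2\lambda\Gamma/(\Gamma-1)$, it is also Lipschitz on each half-line $(-\infty,R]$.

\subsection{Weak perturbations}

Let $\rho\le1/4$ and $0<a\le1$. Let $K_a$ be the set of absolutely continuous $k$ with $k_0=0$, $\int_0^\infty\dot k^2\le a$ and $\dot k=0$ on $(T,\infty)$. Put
\[
N_a=\{w\in\cW:\ \dist(w,K_a)\le\rho^3\}.
\]
As a substitute for the derivative of $w$, we use $\xi_t=w_t-\int_0^te^{-(t-s)}w_s\,ds$. It satisfies $w_t=\xi_t+\int_0^t\xi_s\,ds$.

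\begin{lemma}\label{xi}
If $w\in N_a$, then for all $t\ge0$,
\begin{gather*}
w_t^*\le\sqrt{at}+\rho^3(1+t),\qquad|\xi_t|\le\sqrt a+2\rho^3(1+t),\qquad\int_0^\infty e^{-\rho s}\xi_s^2\,ds\le2a+C\rho^3,\\
(1+\rho)\int_t^\infty e^{-\rho s}|\xi_s|\,ds\le e^{-\rho t}\sqrt{aD}+\sqrt a+C\rho .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from the Cauchy--Schwarz inequality. For $w=k\in K_a$ we have $\dot\xi+\xi=\dot k$. Squaring and integrating gives $\xi_t^2+\int_0^t\xi^2\le a$. Moreover, $\frac d{ds}|\xi|\le|\dot k|-|\xi|$, so
\[
(1+\rho)\int_t^\infty e^{-\rho s}|\xi_s|\,ds\le e^{-\rho t}|\xi_t|+\int_t^\infty e^{-\rho s}|\dot k_s|\,ds\le\sqrt a+e^{-\rho t}\sqrt{aD}.
\]
Finally, a change of $w$ of norm at most $\rho^3$ changes $\xi_t$ by at most $2\rho^3(1+t)$.
\end{proof}

We use Schilder's theorem on the half-line \cite[Section 1.3]{DS}: in the norm $\|\cdot\|$, the paths $\sigma W$ satisfy the large deviation principle with speed $1/\eps$ and rate function $\frac14\int_0^\infty\dot k^2$. Let $\phi^t_s=\sigma(W_{t+(s\wedge T)}-W_t)$. This is the part of the future noise that can be known at time $t$.

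\begin{lemma}\label{noise}
\begin{enumerate}[(i)]
\item For every information structure of horizon $T$ there is an optional process $Y\ge0$ such that, for all $t$,
\[
\EE\big[(Z\one_{N_a^c})(\theta_tw^\sigma)\,\big|\,\cG_t\big]\le o_\sigma(1)+Y_t,\qquad\EE[Y_t]\le e^{-(a/4+o_\sigma(1))/\eps}.
\]
\item For $k\in K_a$, the event $E_t=\{\|\phi^t-k\|\le\rho^3/2\}$ has probability at least $e^{-(a/4+o_\sigma(1))/\eps}$. On this event, $\EE[Z(\theta_tw^\sigma)\one_{\{\|\theta_tw^\sigma-k\|>\rho^3\}}\,|\,\cF_{t+T}]\le o_\sigma(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta_tw^\sigma=\phi^t+\tilde w$, where $\tilde w$ is independent of $\cF_{t+T}$. If $\|\phi^t-k\|\le\rho^3/2$ with $k\in K_a$, then $4(\phi^t)_s^*\le\rho s/4+C'$. Hence
\[
Z(\theta_tw^\sigma)\one_{\{\|\theta_tw^\sigma-k\|>\rho^3\}}\le C'\one_{\{\|\tilde w\|>\rho^3/2\}}\int_0^\infty e^{-\rho s/4+4\tilde w_s^*}ds .
\]
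The right-hand side has mean $o_\sigma(1)$ by dominated convergence. Together with Schilder's lower bound, this gives (ii). For (i), let $Y$ be the optional projection of $Z(\theta_tw^\sigma)\one_{\{\dist(\phi^t,K_a)\ge\rho^3/2\}}$. Its mean is bounded by Schilder's upper bound and H\"older's inequality, since every moment of $Z(w^\sigma)$ is bounded as $\sigma\to0$.
\end{proof}

\section{Existence and Maximum Principle}

\subsection{Proof of Theorem \ref{exist}}

\begin{lemma}\label{closure}
Let $w^n\to w$ in $\cW$. Suppose that the solutions $z^n$ of \eqref{path} for $(x,u^n,w^n)$ converge a.e.\ to a finite limit $\bar z$. Put $A^n(t)=\int_0^te^{-w^n}u^n\,ds$, $A=\liminf A^n$ and $u=e^w\dot A$, where $\dot A$ is the a.e.\ derivative. Then $\limsup J(x;u^n,w^n)\le J(x;u,w)$.
\end{lemma}

\begin{proof}
By \eqref{crude}, the $z^n$ are locally uniformly bounded. Hence \eqref{path} shows that $A^n\to A$ a.e.\ and that $\bar z(t)=x+A(t)-\int_0^te^{-w}h(e^w\bar z)\,ds$ a.e. The function $A-\int_0^\cdot\dot A$ is non-decreasing, so Gronwall's inequality gives $z\le\bar z$, where $z$ corresponds to $(x,u,w)$. We may assume that the upper limit is not $-\infty$. Then $\int_0^\infty e^{-\rho t}x^2(t)dt<\infty$, by \eqref{Jup} and Fatou's lemma.

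Take a partition of $[0,L]$ whose nodes are points where $A^n\to A$. Apply Jensen's inequality for $e^{-\rho t}dt$ on each cell and let $n\to\infty$. We obtain
\[
\limsup_n\int_0^Le^{-\rho t}\ln\dot A^n\,dt\le\int_0^Le^{-\rho t}\ln f\,dt ,
\]
where $f$ is the step function of the weighted averages of $dA$. As the mesh tends to zero, $f\to\dot A$ a.e.\ and $f$ stays bounded in $L^1$. So $\ln^+f$ is uniformly integrable, and Fatou's lemma lets us replace $f$ by $\dot A$. By \eqref{Jup}, the contribution of $[L,\infty)$ to $J(x;u^n,w^n)$ is at most a constant times $(1+L)e^{-\rho L}$, uniformly in $n$. Let $L\to\infty$.
\end{proof}

\noindent\emph{Finiteness.} By \eqref{Jup}, $V^\cG_\sigma(x)<\infty$. For $u\equiv1$ we have
\[
x(t)\le xe^{w_t-bt}+(1+\sup r)\int_0^te^{w_t-w_s-b(t-s)}ds .
\]
Since $\EE[e^{2w^\sigma_t}]=e^{\sigma^2t}$ and $\sigma^2<\rho+2b$, this control has finite expected benefit.

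\medskip\noindent\emph{Existence.} Let $u,u'$ be admissible, with solutions $z,z'$. Exchange the two controls on the set $\{z>z'\}$. Since $\dot z=\dot z'$ a.e.\ on $\{z=z'\}$, we obtain two admissible controls whose solutions are $z\wedge z'$ and $z\vee z'$, and the sum of the benefits is unchanged. So if $u$ is $\eta$-optimal and $u'$ is $\eta'$-optimal, then $z\wedge z'$ comes from an $(\eta+\eta')$-optimal control.

Let $z^n$ come from $2^{-n}$-optimal controls. Then $\min_{n\le l\le N}z^l$ comes from a $2^{1-n}$-optimal control. As $N\to\infty$ and then $n\to\infty$, it converges to $\liminf z^n$, which is finite a.e.\ by \eqref{Jup} and Fatou's lemma. A diagonal choice gives a maximizing sequence whose solutions converge $dt\otimes d\PP$-a.e. Apply Lemma \ref{closure} for each $\omega$, with $\dot A(t)=\limsup_l l\,(A(t)-A((t-1/l)^+))$, so that $u$ is progressive. By \eqref{Jup} and Fatou's lemma, $\EE[J(x;u,w^\sigma)]\ge V_\sigma^\cG(x)$. In particular $0<u<\infty$ a.e., and $u$ is an optimal control after a change on a null set.

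\medskip\noindent\emph{Convergence.} Let $\sigma_n\to0$ and let $u^n$ be optimal for arbitrary information structures. Fix $\omega$. Along a subsequence on which $J(x;u^n,w^{\sigma_n})$ is bounded below, the monotone functions $e^{bt}z^n$ are locally bounded, by \eqref{Jup}. Helly's theorem and Lemma \ref{closure} give $\limsup J(x;u^n,w^{\sigma_n})\le V_0(x)$. Fatou's lemma gives the same bound for the expectations.

Conversely, take an optimal deterministic control and replace it by $1$ after time $L$. The loss can be made arbitrarily small, because $\liminf_{L\to\infty}e^{-\rho L}x^2(L)=0$. The new control is admissible for every $\cG$. Its expected benefit is continuous at $\sigma=0$, by \eqref{crude} and dominated convergence. \qed

\subsection{Necessary conditions}

The derivative of $x(t)$ with respect to the initial state is $\Phi_t=\exp\big(w_t-\int_0^th'(x(s))ds\big)$. Define
\[
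\Lambda(x;u,w)=2c\int_0^\infty e^{-\rho t}x(t)\Phi_t\,dt .
\]
Conditional expectations indexed by time are understood as optional projections.

\begin{lemma}\label{mp}
Let Assumptions \ref{A1} and \ref{A2}(i) hold, let $\sigma^2<\rho\le1$ and $x>0$, and let $u$ be optimal. Write $u^t=u(t+\cdot)$.
\begin{enumerate}[(i)]
\item For every $t$ and every deterministic control $u'$ with $|\ln u'|$ bounded, almost surely
\[
\EE\big[J(x(t);u',\theta_tw^\sigma)-J(x(t);u^t,\theta_tw^\sigma)\,\big|\,\cG_t\big]\le0 .
\]
\item For a.e.\ $(t,\omega)$,
\[
\frac1{u(t)}=\EE\big[\Lambda(x(t);u^t,\theta_tw^\sigma)\,\big|\,\cG_t\big],\qquad u(t)x(t)\le C\,\EE\big[e^{2(\theta_tw^\sigma)_1^*}\,\big|\,\cG_t\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{basic}, $\EE\int_0^\infty e^{-\rho t}(|\ln u|+x^2)dt<\infty$. If (i) failed on an event of $\cG_t$ of positive probability, switching to $u'$ at time $t$ on that event would improve $u$.

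For (ii), perturb $u$ to $u+\lambda\varphi$, where $\varphi$ is progressive, $|\varphi|\le1$, and $\varphi$ vanishes outside $\{t\le n,\ u\ge1/n\}$. The $\lambda$-derivative of $x(s)$ is
\[
\int_0^s\varphi(t)\exp\Big(w^\sigma_s-w^\sigma_t-\int_t^sh'(x(t'))\,dt'\Big)dt .
\]
It is dominated by $\int_0^{n\wedge s}e^{w^\sigma_s-w^\sigma_t}dt$, which lies in $L^2(e^{-\rho s}ds\otimes d\PP)$. We may therefore differentiate the expected benefit at $\lambda=0$. Fubini's theorem gives
\[
\EE\int_0^\infty e^{-\rho t}\varphi(t)\Big(\frac1{u(t)}-\Lambda(x(t);u^t,\theta_tw^\sigma)\Big)dt=0 ,
\]
which proves the identity. Next, $x(s)\ge xe^{w_s-bs}$ and $\Phi_s\ge e^{w_s-bs}$, so $\Lambda(x;u,w)\ge C^{-1}xe^{-2w_1^*}$. The bound follows from Jensen's inequality.
\end{proof}

\section{Pathwise estimates}

In this section Assumptions \ref{A1} and \ref{A2} hold and the lake is balanced. We write $S=S_i$ and $q_\pm=q(y_\pm)$, normalize $Q(y_i)=0$, and assume $\kappa^2aD\le2S^2$. The symbol $o(1)$ denotes a quantity that vanishes as $\rho,a\to0$, uniformly in $T$, in $w\in N_a$, in the control, and in the initial states under consideration. Set
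\[
\hat G=\ln u-cx^2-\Pi(y_i)+(1+\rho)q_i\xi,\qquad\hat J(x;u,w)=\int_0^\infty e^{-\rho t}\hat G\,dt .
\]
The difference $\hat J-J$ depends neither on $x$ nor on $u$.

Let $y=\ln x(\cdot)$ and $\bar y=y-\xi$. The path $\bar y$ is absolutely continuous, and
\[
\dot{\bar y}=m(\bar y)(v-\mu)+\xi,\qquad\text{where}\quad v=\frac{ue^{-y}}{m(\bar y)},\quad\mu=\frac{m(y)}{m(\bar y)} .
\]
Note that $|\mu-1|\le C|\xi|$ and $\psi(\mu)\le C\xi^2$. Given a bounded Lipschitz function $\pi:\RR\to(0,\infty)$, put $P(y)=\int_{y_i}^y\pi q$ and $U=P-Q$. Direct substitution gives
\[
\ln u-cx^2=\frac d{dt}P(\bar y)+\Pi(y)-P'(\bar y)\xi+\psi(\pi(\bar y)\mu)-\psi(\pi(\bar y)v).
\]
Since $P'$ is Lipschitz and $\Pi+\rho Q=\Pi(y_i)-\ell$, it follows that
\begin{equation}\label{id}
\begin{split}
\hat G={}&e^{\rho t}\frac d{dt}\big[e^{-\rho t}P(\bar y)\big]-\ell(y)+\rho U(y)-(1+\rho)\big(P'(y)-q_i\big)\xi\\
&+\psi(\pi(\bar y)\mu)-\psi(\pi(\bar y)v)+O(\xi^2).
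\end{split}
\end{equation}
The constant in the last term depends only on the Lipschitz constant of $P'$.

For a Lipschitz function $\chi:\RR\to[-1,1]$, define
\[
\pi_\chi(y)=\Gamma\Big(\chi(y)\sgn(y-y_i^0)\sqrt{\ell_0(y)}\Big),\qquad P_\chi(y)=\int_{y_i^0}^y\pi_\chi q,\qquad U_\chi(y)=\int_{y_i^0}^y(\pi_\chi-1)q .
\]
For $\chi\equiv\pm1$ we use the subscripts $\pm1$. By \eqref{S}, $U_{-1}(y_j^0)=-S$. Let $I$ be the closed half-line with endpoint $\hat y$ that contains $y_i^0$. Fix $R>y^0_+$ and put $I_R=I\cap(-\infty,R]$.

The first lemma bounds the benefit of every control.

\begin{lemma}\label{calib}
Let $\chi=1$ near $-\infty$ and $\chi=0$ near $+\infty$. For $\ln x\in I_R$, $w\in N_a$ and any control,
\[
\hat J(x;u,w)\le-P_\chi(\ln x)+e^{-\rho\tau}\big(U_\chi(\hat y)+\kappa\sqrt{aD}\big)+o(1),
\]
where $\tau\in[0,\infty]$ is the first time at which $y(t)=\hat y$.
\end{lemma}

\begin{proof}
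We may assume $J>-\infty$. Fix $\eta\in(0,1/2)$, and let
\[
\lambda(y)=(1-\eta)\chi(y)\sgn(y-y_i)\sqrt{\ell(y)},\qquad\pi=\Gamma(\lambda).
\]
By Section \ref{steady}, $\lambda$ and $\pi$ are Lipschitz, $\pi$ is bounded and $|\pi-1|\le C|\lambda|$, uniformly in $\rho$ and $\eta$. Hence
\[
\psi(\pi(\bar y)\mu)=\lambda(\bar y)^2+\psi(\mu)+(\pi(\bar y)-1)(\mu-1)\le(1-\eta)\ell(y)+C\sqrt{\ell(y)}\,|\xi|+C\xi^2 .
\]
Both $|U'|$ and $|P'-q_i|$ are at most $C\min\{1,|y-y_i|\}$. By \eqref{ell}, we get $|U|\le C\ell$ and $|P'-q_i|\le C\sqrt\ell$ on $I$. So for $t<\tau$, \eqref{id} yields
\[
\hat G-e^{\rho t}\frac d{dt}\big[e^{-\rho t}P(\bar y)\big]\le-(\eta-C\rho)\ell+C\sqrt\ell\,|\xi|+C\xi^2\le\frac C\eta\,\xi^2 ,
\]
provided that $C\rho\le\eta/2$. For $t\ge\tau$ we use \eqref{id} with $\pi\equiv1$. Since $|q-q_i|\le|q_+-q_-|+C\sqrt\ell$ on $\RR$,
\[
\hat G-e^{\rho t}\frac d{dt}\big[e^{-\rho t}Q(\bar y)\big]\le(1+\rho)|q_+-q_-|\,|\xi|+C\xi^2 .
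\]
Multiply both inequalities by $e^{-\rho t}$ and integrate. The boundary term at infinity has a non-positive lower limit, because $P(\bar y)$ and $Q(\bar y)$ are at most $C(1+x(t)+|\xi_t|)$. By Lemma \ref{xi}, which also gives $e^{-\rho\tau}|\xi_\tau|=o(1)$, we find for fixed $\eta$ that
\[
\hat J\le-P(\ln x)+e^{-\rho\tau}\big(U(\hat y)+\kappa\sqrt{aD}\big)+o(1).
\]
As $\rho,\eta\to0$, we have $U(\hat y)\to U_\chi(\hat y)$ and $P\to P_\chi$ uniformly on $(-\infty,R]$. The latter follows by dominated convergence, since $\pi\le e^{-\ell/4}$ near $-\infty$.
\end{proof}

The second lemma provides two competitors. One keeps the lake at $x_i$, and the other moves it to $x_j$.

\begin{lemma}\label{compet}
Let $\eta>0$. For $\ln x\in I_R$ there are deterministic controls $u^i_x$ and $u^j_x$, with bounded logarithms, such that for all $w\in N_a$,
\begin{align*}
\hat J(x;u_x^i,w)&\ge-P_1(\ln x)-\eta-o(1),\\
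\hat J(x;u_x^j,w)&\ge-P_1(\ln x)-S+(1+\rho)(q_i-q_j)\int_0^\infty e^{-\rho t}\xi_t\,dt-\eta-o(1).
\end{align*}
The maps $x\mapsto u_x^i$ and $x\mapsto u^j_x$ are piecewise constant, with finitely many pieces.
\end{lemma}

\begin{proof}
The function $P_1$ is continuous, increasing and bounded on $I_R$, and $\hat J$ decreases with the initial state. So it suffices to treat finitely many fixed initial states, and to assign to each $x$ the controls of the nearest one above it. Fix such a state, $l\in\{i,j\}$ and a small $\eta'>0$.

We first steer the noiseless lake, for which $\dot y=m(y)(v-1)$. If $v=1/\pi_{\pm1}(y)$, then $\psi(\pi_{\pm1})=\ell_0$ gives
\[
\ell_0(y)+\psi(v)=\pi_{\pm1}+\frac1{\pi_{\pm1}}-2=-\frac d{dt}U_{\pm1}(y).
\]
Use $v=1/\pi_1$ until $y$ is within $\eta'$ of $y_i^0$. If $l=j$, cross this neighbourhood towards $y_j^0$ with $v=1\pm\frac12$, and then use $v=1/\pi_{-1}$ until $y$ is within $\eta'$ of $y_j^0$. This defines an open-loop control on an interval $[0,t_0]$, independent of $\rho$, with
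\[
\int_0^{t_0}\big(\ell_0(y)+\psi(v)\big)dt\le U_1(\ln x)+S\one_{\{l=j\}}+C\eta' .
\]
Under $w\in N_a$, both $w$ and $\xi$ are $o(1)$ on $[0,t_0]$. So the same control gives this bound, up to $o(1)$, for $\int_0^{t_0}(\ell+\psi(v))dt$.

After time $t_0$ take $u\equiv h(x_l)$. Then $g=\bar y-y_l$ solves $\dot g=f(g+\xi)+\xi$, where
\[
f(g)=\frac{h(x_l)-h(x_le^g)}{x_le^g}.
\]
On $[-2,2]$ the function $f$ is Lipschitz and $gf(g)\le-g^2/C$. Let $t_1=\rho^{-2}$. On $[t_0,t_1]$ we have $\xi=o(1)$, and $\frac d{dt}g^2\le-g^2/C+C\xi^2$ as long as $|g|\le1$. Since $|g(t_0)|\le\eta'+o(1)$, it follows that $|g|\le1$ on $[t_0,t_1]$ and
\[
\int_{t_0}^{t_1}e^{-\rho t}g^2\,dt\le C\eta'^2+o(1).
\]
On this interval, $\ell(y)$, $\psi(v)$ and $|(q(y)-q_l)\xi|$ are at most $C(g^2+\xi^2)$.

Now integrate \eqref{id} with $\pi\equiv1$ against $e^{-\rho t}$ over $[0,t_1]$. We have $e^{-\rho t_1}Q(\bar y(t_1))=o(1)$ and $(Q+U_1)(\ln x)=P_1(\ln x)+o(1)$. Therefore
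\[
\int_0^{t_1}e^{-\rho t}\hat G\,dt\ge-P_1(\ln x)-S\one_{\{l=j\}}+(1+\rho)(q_i-q_l)\int_0^{t_1}e^{-\rho t}\xi_t\,dt-C\eta'-o(1).
\]
For $t\ge t_1$, Lemma \ref{xi} gives $4w_t^*\le\rho t/2$ when $\rho,a$ are small. By \eqref{crude}, $e^{-\rho t}(|\hat G|+|\xi|)$ is then at most a constant times $(1+t)^2e^{-\rho t/2}$, so the integrals over $[t_1,\infty)$ are $o(1)$. It remains to take $\eta'$ small.
\end{proof}

We can now bound the error in $\Lambda$ by the loss of benefit. Let
\[
p(x)=\frac d{dx}P_1(\ln x)=\frac{\pi_1(\ln x)}{h(x)} .
\]

\begin{lemma}\label{touch}
Let $\delta\in(0,1)$. There are a compact interval $B$ of positive length, lying strictly between $y_i^0$ and $\hat y$, and a constant $C_1$ with the following property. Let $\zeta>0$ be small, let $\rho,a$ be small depending on $\zeta$, and let $\kappa^2aD\le(1-\delta)S^2$. Then, for $\ln x\in B$, every $w\in\cW$ with $Z(w)<\infty$ and every control with $J(x;u,w)>-\infty$,
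\[
|\Lambda(x;u,w)-p(x)|\le C_1\zeta+\frac2\zeta\big(J(x;u_x^i,w)-J(x;u,w)\big)+C'Z(w)\one_{N_a^c}(w).
\]
Here $u^i_x$ is given by Lemma \ref{compet} with $\eta=\zeta^2/2$, and $C'$ may depend on $\zeta$.
\end{lemma}

\begin{proof}
For small $d>0$, take $\chi$ as in Lemma \ref{calib}, equal to $1$ within distance $3d$ of $y_i^0$, and equal to $-1$ at the points of $[y_-^0,y_+^0]$ at distance at least $4d$ from $y_i^0$. Let $\tilde y\in(y^0_-,y^0_+)$ be at distance $d$ from $y_j^0$. Then $U_\chi(\tilde y)\to-S$ as $d\to0$. Fix $d<|\hat y-y_i^0|/3$ such that $U_\chi(\tilde y)\le-\sqrt{1-\delta}\,S$, and put
\[
B=\{y\in[y_-^0,y_+^0]:\ d\le|y-y_i^0|\le2d\}.
\]

Suppose first that $w\in N_a$. Apply Lemma \ref{calib} with the level $\tilde y$ in place of $\hat y$. The coefficient of $e^{-\rho\tau}$ is non-positive, so
\begin{equation}\label{above}
\hat J(x';u,w)\le\zeta^2-P_1(\ln x')\qquad\text{whenever }|\ln x'-y_i^0|\le3d .
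\end{equation}
Let $\gamma=\zeta^2-P_1(\ln x)-\hat J(x;u,w)$. By \eqref{above} and Lemma \ref{compet},
\begin{equation}\label{gap}
0\le\gamma\le2\zeta^2+J(x;u_x^i,w)-J(x;u,w).
\end{equation}
Keep $u$ and $w$ fixed and vary the initial state. Since $h'\ge\beta$, Lemma \ref{xi} gives $\Phi_t\le e^{1-\beta t/2}$. Therefore $\partial_x\hat J=-\Lambda$, and $\partial_x\ln\Phi_t=-\int_0^th''(x(s))\Phi_s\,ds$ is bounded. It follows that $|\partial_x\Lambda|\le C(1+\Lambda)$, uniformly in the control. On the other hand, \eqref{above} at $x'=x\pm\zeta$ gives
\[
\frac1\zeta\int_{x-\zeta}^x\Lambda\,dx'\le p(x)+C\zeta+\frac\gamma\zeta,\qquad
\frac1\zeta\int_x^{x+\zeta}\Lambda\,dx'\ge p(x)-C\zeta-\frac\gamma\zeta .
\]
Hence, at the point $x$,
\[
e^{-C\zeta}\Big(1+p-C\zeta-\frac\gamma\zeta\Big)\le1+\Lambda\le e^{C\zeta}\Big(1+p+C\zeta+\frac\gamma\zeta\Big).
\]
For small $\zeta$ this gives $|\Lambda-p|\le C\zeta+2\gamma/\zeta$, and \eqref{gap} completes this case.

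Suppose now that $w\notin N_a$, and put $X=\int_0^\infty e^{-\rho t}x^2(t)dt$. Since $\Phi\le e^w$, we have $\Lambda\le cX+cZ(w)$. By Lemma \ref{basic}, $J(x;u_x^i,w)-J(x;u,w)\ge\frac c2X-C'Z(w)$. As $\zeta\le1\le Z(w)$, the assertion follows.
\end{proof}

\section{The Arrhenius exponent}

\subsection{Proof of Theorem \ref{lower}}

Let $B$ and $C_1$ be as in Lemma \ref{touch}, and let $\iota=\sgn(y_j-y_i)$. The process $y=\ln x(\cdot)$ satisfies $dy=(u/x-m(y))dt+dw^\sigma$. If $u=1/p(x)$, the drift equals $m(1/\pi_1-1)$, which on $B$ points strictly towards $y_i^0$. We can therefore fix $c_1>0$ and a small $\zeta>0$ such that, for $\ln x\in B$,
\begin{equation}\label{inward}
\Big|\frac1u-p(x)\Big|\le(C_1+2)\zeta\quad\Longrightarrow\quad\iota\Big(\frac ux-m(\ln x)\Big)\le-c_1 .
\end{equation}
Put $c_2=\min\{c_1,|B|\}$. Choose $\rho_0>0$ and $0<a_0\le c_2^2/50$ such that, for $\rho\le\rho_0$ and $a\le a_0$, Lemma \ref{touch} applies and $B$ separates $y_i$ from $\hat y$. Set
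\[
a=\min\Big\{a_0,\ (1-\delta)\frac{S^2}{\kappa^2D}\Big\},\qquad\Delta_0=\frac{a_0}4 .
\]
We must show that $\underline\Delta\ge a/4$.

Apply Lemma \ref{touch} to $(x(t),u^t,\theta_tw^\sigma)$ and condition on $\cG_t$. By Lemmas \ref{mp} and \ref{noise}(i), for small $\sigma$ and a.e.\ $(t,\omega)$ with $y(t)\in B$,
\[
\Big|\frac1{u(t)}-p(x(t))\Big|\le(C_1+1)\zeta+C'Y_t .
\]
Thus \eqref{inward} applies when $C'Y_t\le\zeta$. To cover the remaining times, note that $e^{2w_1^*}\le C+C'Z(w)\one_{N_a^c}(w)$. So Lemma \ref{mp}(ii) gives $u(t)\le C'(1+Y_t)$ when $y(t)\in B$. After enlarging $C'$, we obtain in both cases
\begin{equation}\label{drift}
\iota\Big(\frac{u(t)}{x(t)}-m(y(t))\Big)\le-c_1+C'Y_t\qquad\text{a.e.\ on }\{y(t)\in B\}.
\end{equation}

Suppose that $\tau\le N$, where $N$ is an integer. Then there is an interval $[s_1,s_2]\subset[0,N]$ during which $y$ stays in $B$ and goes from the endpoint nearer to $y_i$ to the other one. Let $s_0=\max\{s_1,s_2-1\}$. The displacement $\iota(y(s_2)-y(s_0))$ equals $|B|$ if $s_0=s_1$, and is non-negative otherwise. Integrating \eqref{drift} over $[s_0,s_2]$, we find an integer $0\le n<N$ such that
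\[
\osc_{[n,n+2]}w^\sigma+C'\int_n^{n+2}Y_t\,dt\ge c_2 .
\]
For small $\sigma$, the first term reaches $c_2/2$ with probability at most
\[
\PP(\sigma W_2^*\ge c_2/5)\le2e^{-c_2^2/(200\eps)}\le2e^{-a/(4\eps)} .
\]
For the second term we use Markov's inequality and Lemma \ref{noise}(i). Hence
\[
\PP(\tau\le N)\le Ne^{-(a/4+o_\sigma(1))/\eps}\qquad\text{for all }N ,
\]
which gives $\underline\Delta\ge a/4$. \qed

\subsection{Proof of Theorem \ref{upper}}

Define the path $k$ and the number $a$ by
\begin{equation}\label{k}
k_0=0,\qquad\dot k_t=\frac{\sqrt{1+\delta}\,S}{\big(q(y_i^0)-q(y_j^0)\big)D}\,e^{-\rho t}\one_{\{t\le T\}},\qquad a=\int_0^\infty\dot k^2=(1+\delta)\frac{S^2}{\kappa^2D}.
\end{equation}
We must show that $\overline\Delta\le a/4$. Since $D\le\min\{T,1/(2\rho)\}$, a large $D$ makes $\rho$ and $a$ small and $T\ge1$. Let $E_n$ be the events of Lemma \ref{noise}(ii). The event $E_n$ belongs to $\cG_n=\cF_{n+T}$ and is independent of $\cF_n$.

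\medskip\noindent\emph{Step 1: a bound on the state.} The state $y(n)$ depends on the future of the noise, so we first dominate it with the help of an adapted chain. Let $O_n=\osc_{[n,n+1]}w^\sigma$, and define
\[
M_0=0,\qquad M_{n+1}=(M_n-\beta/2)^++2O_n .
\]
By Lemma \ref{mp}(ii), $u(t)x(t)\le Ce^{2(O_n+O_{n+1})}$ a.e.\ on $[n,n+1]$. So there is $R_0\ge y_+^0+1$, independent of $\rho$ and $T$, such that on this interval the drift of $y$ is at most $-\beta/2$ whenever $y\ge R_0+O_n+O_{n+1}$. Considering the last time, if any, at which $y$ is below this level, we get
\[
y(n+1)\le\max\big\{y(n)-\beta/2+O_n,\ R_0+2O_n+O_{n+1}\big\}.
\]
By induction, $y(n)\le R_0+O_n+M_n$. On $E_n$ we have $O_n\le1$, when $D$ is large and $\sigma$ is small. With $R=R_0+1+\beta$, it follows that
\begin{equation}\label{compact}
y(n)\in I_R\qquad\text{on }E_n\cap\{M_n\le\beta\}\cap\{\tau>n\}.
\end{equation}

\medskip\noindent\emph{Step 2: the forecast $k$ triggers a transition.} If $\|w-k\|\le\rho^3$, then $w\in N_a$ and
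\[
(1+\rho)(q_i-q_j)\int_0^\infty e^{-\rho t}\xi_t\,dt=(q_i-q_j)\int_0^\infty e^{-\rho t}\dot k_t\,dt+o(1)=\sqrt{1+\delta}\,S+o(1).
\]
We have $\sqrt{1+\delta}-1\ge\delta/3$. Apply Lemma \ref{compet} with $\eta=\delta S/24$, and Lemma \ref{calib} with $\chi=1$ on $(-\infty,R]$. There are $D_0$ and $C_2$ such that, for $D\ge D_0$, $\ln x\in I_R$ and any control,
\[
J(x;u_x^j,w)-J(x;u,w)\ge\frac{\delta S}4-C_2e^{-\rho\tau}.
\]
Choose an integer $L$ with $C_2e^{-\rho L}\le\delta S/8$. Using Lemma \ref{basic} for the remaining paths, we get
\[
J(x;u_x^j,w)-J(x;u,w)\ge\frac{\delta S}8-C_2\one_{\{\tau\le L\}}-C'Z(w)\one_{\{\|w-k\|>\rho^3\}}
\]
whenever $Z(w)<\infty$. Apply this to $(x(n),u^n,\theta_nw^\sigma)$ on the event in \eqref{compact}, and condition on $\cG_n$. By Lemmas \ref{mp}(i) and \ref{noise}(ii), for small $\sigma$,
\begin{equation}\label{success}
\PP(\tau\le n+L\,|\,\cG_n)\ge p_0:=\min\Big\{1,\frac{\delta S}{16C_2}\Big\}\qquad\text{on }E_n\cap\{M_n\le\beta\}.
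\end{equation}
If $T=\infty$, the left-hand side is an indicator, so $\tau\le n+L$ a.s.\ on this event.

\medskip\noindent\emph{Step 3: repeated trials.} We define $\cF_t$-stopping times. Let $n_0=0$. Given $n_\nu<\infty$, the failure time $f_\nu$ of the trial that starts at $n_\nu$ is defined as follows.
\begin{itemize}
\item If $T<\infty$, then $f_\nu=n_\nu+L+\lceil T\rceil$ when $\tau>n_\nu+L$, and $f_\nu=\infty$ otherwise.
\item If $T=\infty$, then $f_\nu$ is the first integer $n>n_\nu$ such that $|\phi^{n_\nu}_s-k_s|>\rho^3(1+s)/2$ for some $s\le n-n_\nu$. Thus $\{f_\nu=\infty\}=E_{n_\nu}$.
\end{itemize}
Let $n_{\nu+1}=\inf\{n\ge f_\nu:M_n\le\beta\}$. In both cases, $f_\nu=\infty$ implies $\tau\le n_\nu+L$. By \eqref{success},
\[
\PP(f_\nu=\infty\,|\,\cF_{n_\nu})\ge p_\sigma:=p_0\,\PP(E_0).
\]

For small $\sigma$ we also have $\PP(f_\nu-n_\nu=l\,|\,\cF_{n_\nu})\le C'e^{-l}$ for all integers $l$. This is clear if $T<\infty$. If $T=\infty$ and $l$ is large, then $k^*_l\le\sqrt{al}\le\rho^3l/4$. The event then forces $(\phi^{n_\nu})^*_l\ge\rho^3l/4$, which has probability at most $2e^{-\rho^6l/(32\sigma^2)}$.

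Since $M_{f_\nu}\le\beta+2\sum_{n_\nu\le n<f_\nu}O_n$, the Cauchy--Schwarz inequality now gives
\[
\EE\big[(f_\nu-n_\nu+M_{f_\nu})\one_{\{f_\nu<\infty\}}\,\big|\,\cF_{n_\nu}\big]\le C'.
\]
When $\EE[O_0]\le\beta/8$, the chain $M$ has drift at most $-\beta/4$ above the level $\beta$. So $\EE[n_{\nu+1}-f_\nu\,|\,\cF_{f_\nu}]\le4M_{f_\nu}/\beta$ on $\{f_\nu<\infty\}$. Altogether,
\[
\EE[\tau]\le L+\sum_{\nu\ge0}\EE\big[(n_{\nu+1}-n_\nu)\one_{\{n_\nu<\infty,\ f_\nu<\infty\}}\big]\le L+C'\sum_{\nu\ge0}(1-p_\sigma)^\nu=L+\frac{C'}{p_\sigma}.
\]
By Lemma \ref{noise}(ii), $\overline\Delta\le a/4$. \qed

\subsection{Application to the standard recycling rate}

\begin{proof}[Proof of Proposition \ref{hill}]
Assumption \ref{A1} is clear. The maximum of $r'$ is $3\sqrt3/8$, attained at $\bar x=1/\sqrt3$, so Assumption \ref{A2}(i) holds. For $b$ in the stated range we have
\[
\tfrac18<h(\bar x)<0.135,\qquad h'(\bar x)<0.018,\qquad h(2)>0.49,\qquad h''\le\tfrac12,\qquad h(x)\ge(b-\tfrac12)x .
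\]
In the variable $x$, $\Pi_c=\ln h(x)-cx^2$, and its derivative has the sign of $h'-2cxh$.

For $c=1/4$, the value at $x=2$ exceeds all values on $(0,\bar x]$, because $h(2)/e>h(\bar x)$. For $c=1$, the function is decreasing on $[\bar x,\infty)$, because there
\[
h'(x)\le x/2-0.27<0.29x^2\le2xh(x).
\]
So for some $c_0\in(1/4,1]$, the maxima over $(0,\bar x]$ and $[\bar x,\infty)$ agree. The point $\bar x$ is not critical, since $2c_0\bar xh(\bar x)>0.036>h'(\bar x)$. Hence there are global maximizers on both sides of $\bar x$, with a local minimum between them.

The polynomial $(1+x)(1+x^2)^2(2cxh-h')$ has coefficients, in order of decreasing degree,
\[
2cb,\quad2c(b-1),\quad c(4b-2)-b,\quad c(4b-2)-b,\quad2c(b-1)-2b,\quad2cb+2-2b,\quad2-b,\quad-b .
\]
For $c\le1$ and $b\le2/3$ they change sign three times. By Descartes' rule, the three critical points found are the only ones, and they are non-degenerate.

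Finally, $m(y)=b-1/(2\cosh y)$ is even and strictly increasing in $|y|$. It remains to show that $|y_+^0|<|y_-^0|$. Suppose not. Since $y_-^0<\ln\bar x<0$, this means that $s:=y_+^0\ge s':=-y_-^0>0$. We have $\Pi_{c_0}(y)-\Pi_{c_0}(-y)=2y-2c_0\sinh2y$, and this is non-negative at both maximizers. Therefore
\[
\frac{c_0\sinh2s}{s}\le1\le\frac{c_0\sinh2s'}{s'},
\]
which forces $s=s'$ and $s=c_0\sinh2s$. Adding the equations $\Pi'_{c_0}(\pm s)=0$ gives $2c_0\cosh2s=1$. Hence $2s=\tanh2s$, which is impossible for $s>0$.
\end{proof}

\begin{rmk}
For these lakes, the equilibria of the Pontryagin system $\dot x=u-h(x)$, $\dot u=u(2cxu-\rho-h'(x))$ are the critical points of $\Pi+\rho Q$. The Jacobian there has trace $\rho$ and determinant $m^2(\Pi+\rho Q)''$. For small $\rho$ there are thus two saddles $x_\pm$ with an unstable focus between them. Identity \eqref{id} with $w=0$ and $\pi\equiv1$ shows that both saddles are optimal steady states. This is the configuration considered in \cite{KL}.
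\end{rmk}

\begin{rmk}
Since $q(y_+^0)>q(y_-^0)$, the perturbation \eqref{k} pushes these lakes away from the state to which they then move. In the proof of Theorem \ref{upper}, it is the forecast of a long period of faster phosphorus loss that leads the manager to make the lake eutrophic.
\end{rmk}

\end{document}
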